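# Rooted and Unrooted Budgeted Prize-Collecting Problems Have the Same Approximability

Claude

*Autonomous unpublished manuscript*

**Abstract.** The budgeted prize-collecting traveling salesman and minimum spanning tree problems ask for a tour or tree in an undirected graph that collects as much vertex weight as possible within a budget. We prove that prescribing a root does not change the approximability of either problem. For every fixed $\epsilon>0$, an $\alpha$-approximation for the unrooted problem yields an $(\alpha+\epsilon)$-approximation for the rooted problem that never exceeds the budget. The same holds for any fixed number of prescribed vertices, and hence for point-to-point orienteering.

We then relate this common ratio to Lagrangian multiplier preserving (LMP) algorithms. An $\alpha$-approximation for the budgeted problem, or merely for the rooted minimum cost-to-prize ratio, yields an LMP $(\alpha+\epsilon)$-approximation. Conversely, an LMP $\alpha$-approximation yields the ratio $\alpha+\frac{1}{16\alpha-8}+\epsilon$ for all of these budgeted problems. With the LMP algorithm of Gholami et al., this gives 1.876 for trees. For tours we prove the reductions but obtain no new ratio.

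*Key words:* approximation algorithms, traveling salesman problem, orienteering, Lagrangian relaxation

## 1. Introduction

Let $G=(V,E)$ be a connected undirected graph with nonnegative edge costs and vertex weights, and let $D\ge0$ be a budget. The **budgeted prize-collecting traveling salesman problem** asks for a closed walk of cost at most $D$ whose vertices have maximum total weight. The **budgeted prize-collecting minimum spanning tree problem** asks for a tree instead. In the rooted versions the solution must contain a given vertex. In **point-to-point orienteering** it must be a walk between two given vertices.

Paul, Freund, Ferber, Shmoys, and Williamson [19] gave a 2-approximation for both unrooted problems and argued that a root makes almost no difference. Their erratum [20] shows that the rooted algorithm in fact has no finite guarantee. The difficulty is that reaching the valuable vertices from the root can use nearly the whole budget. A tiny error in cost may then forfeit a constant fraction of the weight.

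In this paper, we show that a root nevertheless makes no difference to approximability. Any $\alpha$-approximation for an unrooted problem, used as a black box, gives an $(\alpha+\epsilon)$-approximation with any fixed number of prescribed vertices. In particular, point-to-point orienteering is exactly as approximable as the unrooted tour problem.

Paul et al. also ask whether the tour problem has a $3/2$-approximation. We do not settle this question, but we show what an answer would involve. Such an algorithm would give $3/2+\epsilon$ for orienteering and an LMP $(3/2+\epsilon)$-approximation for the prize-collecting traveling salesman problem. In the other direction, an LMP $3/2$-approximation would give $25/16+\epsilon$ for the budgeted tour problems.

**Literature Review.** Johnson, Minkoff, and Phillips [14] distinguish the penalty, net worth, quota, and budget objectives. Garg [10] gives a 2-approximation for the quota tree problem, or $k$-MST. Gholami et al. [11] improve this to 1.94281 and give an LMP $(2\sqrt2-1+\epsilon)$-approximation for trees. For tours with penalties, Alimi [1] obtains a ratio below $3/2$, but that guarantee is not LMP.

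Blum et al. [6] introduced the excess of a path and gave the first constant guarantee for rooted orienteering in general metrics. Bansal et al. [4] treated the point-to-point problem, and Chekuri, Korula, and Pál [7] obtained $2+\epsilon$. Doubling an optimal tree turns the last result into $4+\epsilon$ for rooted trees. The bibliography of [1] also lists a 2026 manuscript, which we have not seen, whose title announces a ratio below 2 for orienteering through an LMP algorithm.

The closest reductions are those of Traub, Vygen, and Zenklusen [21], from path TSP to TSP, and of Li [17], for the penalty objective. Both lose a factor $1+\epsilon$ in cost, which a hard budget does not allow. Section 5 adapts the thin cuts and repeated boosting of [21]. Section 6 reduces the loss to a small fraction of the excess over a polygonal path, a quantity used by Chen and Har-Peled [8]. That section is inspired by the geometry of disjoint shortest paths in Lochet [18] and Bentert et al. [5].

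The recursive substitution in Section 7 is in the spirit of Karger, Motwani, and Ramkumar [15] and of Halperin and Krauthgamer [13]. The rounding in Section 8 extends the $9/8$ bound of Badanidiyuru, Dobzinski, and Oren [3] for exact demand oracles.

Section 2 defines the problems, and Section 3 presents a dynamic program. Section 4 states the results and derives the main reduction from two bounds, which Sections 5 and 6 prove. Sections 7 and 8 treat LMP algorithms, and Section 9 collects consequences.

## 2. Problem Formulation

Let $n=|V|$. We work with the shortest-path distances $d$, scaled so that $d$ and $D$ are integers. Distinct vertices may be at distance zero. We treat tours and trees together. A *solution* is a closed walk or a tree, according to the setting, and a single vertex is a solution of cost 0. All algorithms are deterministic and run in polynomial time for fixed accuracy parameters.

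**DEFINITION 1.** A **strand** is a tree whose nodes are labeled with vertices of $V$, possibly with repetition. Each edge costs the distance between its labels.

- For tours, a strand must be a path. A **request** is a pair of terminals $(a,b)$, and a strand serves it if its ends are $a$ and $b$.
- For trees, a request is a nonempty set of terminals, and a strand serves it if it contains them.

A **system** serving a list $R$ of requests has one strand for each request. The **size** $|R|$ is the total number of terminals.

We identify nodes with their labels when measuring distances. For a system $F$, let $c(F)$ be its total cost. Let $w_U(F)$ be the weight of the vertices of $U$ that it visits, each counted once, and let $w(F)=w_V(F)$.

The **anchored problem** asks for a system of maximum weight that serves a given list $R$ and costs at most $D$. We assume that such a system exists. The rooted problems and point-to-point orienteering have $|R|\le2$.

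We may assume that the weights are polynomially bounded integers. To arrange this, guess the largest weight $w^*$ in an optimum, set larger weights to zero, and round down to multiples of $\epsilon w^*/n$. This loses a factor $1-\epsilon$.

Our reduction needs less than an approximation algorithm for the unrooted problem.

**DEFINITION 2.** A ratio $\alpha\ge1$ is **coarsely achievable** if for every $\theta>0$ there are a constant $\kappa$ and an algorithm $\mathcal A$ with the following property. Given an unrooted instance with budget $B$ and optimum $W$, it returns a solution of weight at least $W/\alpha$ and cost at most
$$(1+\theta)B+\kappa\operatorname{diam}(V).$$

**DEFINITION 3.** Let $r$ be a root and let $p\ge0$ be prizes with $p_r=0$. The **density problem** is to minimize $c(F)/p(F)$ over rooted solutions with $p(F)>0$. An **LMP $\alpha$-approximation** returns a rooted solution $F$ with
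$$p(F)-c(F)\ge p(O)-\alpha\,c(O)\qquad\text{for every rooted solution }O.$$

With penalties $\pi=p/\alpha$, this is the usual inequality $c(F)+\alpha\pi(V\setminus F)\le\alpha\,(c(O)+\pi(V\setminus O))$. We call $p(F)-c(F)$ the *net worth* of $F$.

## 3. Dynamic Programming Subroutine

The subroutine assembles a system from parts that are credited for disjoint sets of vertices.

**DEFINITION 4.** A **test** is a set $\{v: d(a,v)+\sigma d(b,v)\le t\}$, where $a,b\in V$, $\sigma\in\{-1,0,1\}$, and $t\in\mathbb R$. A **region of complexity $h$** is a Boolean combination of at most $h$ tests. A **state** is a pair $(U,R)$ of a region and a list of requests.

A system for the state $(U,R)$ may use all of $V$, but it is credited only with $w_U$. There are $O(n^3)$ distinct tests, so there are polynomially many states of bounded complexity and size.

**DEFINITION 5.** A **composition** of $(U,R)$ consists of states $(U_1,R_1),\dots,(U_k,R_k)$ and a multiset of edges, where the $U_i$ are disjoint subsets of $U$. The edges and the requests in the $R_i$ must be partitioned into groups, one for each request of $R$.

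- For tours, the group of $(a,b)$ must form a chain from $a$ to $b$.
- For trees, each group must form a connected hypergraph that covers its request.

Systems serving the $R_i$ can then be glued with the edges into a system serving $R$. Its cost is the sum of the costs, and its credit is at least the sum of the credits.

---

**Algorithm 1** $\mathrm{DP}(h,\theta)$, where $\mathcal A$ is the algorithm of Definition 2 for $\theta$

1. For each state $(U,R)$ of complexity and size at most $h$, and each integer $k\le w(V)$, store the cheapest system seen that serves $R$ and has $w_U\ge k$.
2. For each state, serve every request by a minimum spanning tree on its terminals. Extend this system in each of the following ways.
   - **(a)** Merge all terminals into a root. For each $k$, compute a 2-approximate cheapest rooted tree with $w_U\ge k$. Undo the merge and attach the resulting forest, doubled in the case of tours.
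   - **(b)** For each region $U'$ of complexity $h$ and each budget $B$ that is 0 or a power of $1+\theta$, run $\mathcal A$ on $U'$ with the weights outside $U$ set to zero. Attach its output to a terminal by one edge, doubled in the case of tours.
3. Repeat $hn$ times: for every composition with at most $h$ states and $h$ edges, glue the stored systems in all possible ways.

---

Step 2(a) uses Garg's 2-approximation for $k$-MST [10]. Copies of vertices at distance zero encode the root and the weights. In Step 2(b), powers between 1 and $(1+\theta)n\operatorname{diam}(V)$ suffice. We remove repeated labels from stored strands by shortcutting or by taking a spanning tree. Thus the running time is polynomial for fixed $h$ and $\theta$.

A *derivation* of a state is a tree of compositions whose leaves are systems from Step 2. Its cost is the total cost of its leaves and edges, and its credit is the total credit of its leaves. It is *$h$-bounded* if it respects the limits of Algorithm 1 and has height at most $hn$. By induction on the height, Algorithm 1 finds a system at least as good as any $h$-bounded derivation. It therefore suffices to prove that good derivations exist.

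For $a\in V$, an edge *crosses level $t$* if $d(a,\cdot)\le t$ holds at exactly one of its ends. The levels crossed by an edge have measure at most its cost.

**LEMMA 1.** *Let $(U,R)$ be a state, let $F$ serve $R$, let $a\in V$, and let $K\ge1$. Call a level* thin *if at most $K$ edges of $F$ cross it, and delete every edge that crosses a thin level.*

*The remaining pieces form systems $F_j$ for states $(U_j,R_j)$ with $|R_j|\le|R|+2K$ and $\sum_j w_{U_j}(F_j)=w_U(F)$. Each $U_j$ needs at most two more tests than $U$. Derivations of these states extend to a derivation of $(U,R)$ by adding the deleted edges in at most $n$ compositions. Each of these uses at most $K$ edges and two states that obey the same bounds.*

*Proof.* The thin levels divide $V$ into at most $n$ layers. Let $U_j$ and $F_j$ be the parts of $U$ and $F$ in layer $j$. The terminals of $F_j$ are the original terminals and the ends of deleted edges in that layer. Each such edge crosses one of the two thin levels bounding the layer, so there are at most $2K$ of them.

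Define a state in the same way for the union of the first $j$ layers. It has size at most $|R|+K$. It is composed from the state for the first $j-1$ layers, the state $(U_j,R_j)$, and the at most $K$ edges between them. The last of these states is $(U,R)$. □

We call this operation *layering from $a$*. The levels that are not thin have measure at most $c(F)/K$.

## 4. Main Result

We state two bounds on derivations. The first, proved in Section 5, loses a small fraction of the cost.

**THEOREM 1.** *Let $\alpha$ be coarsely achievable and let $0<\eta\le1$. Set $\theta=\eta/8$. For every $m$ there is an $h$ with the following property. If $(U,R)$ has complexity and size at most $m$ and $F$ serves $R$, then $(U,R)$ has an $h$-bounded derivation of credit at least $w_U(F)/\alpha$ and cost at most $(1+\eta)c(F)$.*

Now suppose that each strand $F_i$ has two terminals $a_i$ and $b_i$, possibly equal. Its **excess** is $c(F_i)-d(a_i,b_i)$. The second bound, proved in Section 6, loses only a small fraction of the excess.

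**THEOREM 2.** *Let $\alpha$ be coarsely achievable. For every $m$ and all $\epsilon,\eta>0$ there are $h$ and $\theta$ with the following property. Let $F$ serve a list $R$ of at most $m$ two-terminal requests, with total excess at most $\bar e$, where $\bar e\ge1$. Then $(V,R)$ has an $h$-bounded derivation of credit at least $(1-\epsilon)w(F)/\alpha$ and cost at most $c(F)+\eta\bar e$.*

An error of this size can be paid for by giving up a little weight.

**THEOREM 3.** *For tours or for trees, suppose that the unrooted budgeted problem has an $\alpha$-approximation, or only that $\alpha$ is coarsely achievable. Then for every fixed $q$ and $\epsilon>0$, the anchored problem with $|R|\le q$ has an $(\alpha+\epsilon)$-approximation.*

*Proof.* Take an optimal system, of weight $W$. Split nodes with edges of cost zero until all degrees are at most 3, and assign the weight of each visited vertex to one node.

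Root the strands. Repeatedly mark a deepest node whose remaining subtree has weight greater than $\epsilon W$, and set that subtree aside. This marks at most $1/\epsilon$ nodes. Also mark the terminals, and then the branching nodes of the subtrees spanned by the marks. There are now at most $2(q+1/\epsilon)$ marks.

Cutting at the marks gives at most $m=\lceil6(q+1/\epsilon)\rceil$ strands. Each has one or two marks, which become its terminals, and its unmarked nodes weigh at most $\epsilon W$. The list $R$ is composed from these new requests.

Let $e$ be the total excess. Replace a strand of largest excess by the edge between its terminals. The resulting system has weight at least $(1-\epsilon)W$, cost at most $D-e/m$, and excess at most $e$.

Apply Theorem 2 with $\bar e=\max(e,1)$ and $\eta=1/(2m)$. If $e\ge1$, the derivation costs at most $D$. If $e=0$, it costs less than $D+1$, and hence at most $D$ by integrality. Its credit is at least $(1-\epsilon)^2W/\alpha$. Algorithm 1 finds a system at least as good, and rescaling $\epsilon$ completes the proof. □

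Sections 7 and 8 prove the following two theorems, again for tours and for trees.

**THEOREM 4.** *An $\alpha$-approximation for the density problem yields an LMP $(\alpha+\epsilon)$-approximation for every fixed $\epsilon>0$.*

**THEOREM 5.** *If there is an LMP $\alpha$-approximation, then $\alpha+\frac1{16\alpha-8}$ is coarsely achievable.*

Define the *threshold* of a problem to be the infimum of the ratios achievable in polynomial time.

**THEOREM 6.** *Fix tours or trees. The unrooted problem, the rooted problem, and the anchored problem with $|R|\le q$, for any fixed $q\ge2$, have the same threshold $\alpha_B$. For tours, so does point-to-point orienteering. The density problem and LMP approximation have the same threshold $\alpha_L$, and*
$$\alpha_L\le\alpha_B\le\alpha_L+\frac1{16\alpha_L-8}.$$

*Proof.* The unrooted problem reduces to the rooted one by trying every root, so Theorem 3 gives the claims about $\alpha_B$.

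Theorem 4 reduces LMP approximation to the density problem. For the converse, let $\rho$ be the optimal density. The case $\rho=0$ is trivial. Otherwise, try powers of $1+\epsilon$ to find $\lambda$ with $\alpha\rho<\lambda\le(1+\epsilon)\alpha\rho$. With prizes $\lambda p$, an LMP $\alpha$-approximation returns positive net worth, and hence density less than $\lambda$.

Running a rooted budgeted algorithm with budgets that are powers of $1+\epsilon$ approximates the density problem, so $\alpha_L\le\alpha_B$. The last inequality follows from Theorems 5 and 3. □

## 5. Nearly Meeting the Budget

The proof of Theorem 1 rests on a dichotomy. Either layering determines a fixed fraction of the cost exactly, or the system lies in a few small balls, where $\mathcal A$ applies. It is essential that this fraction does not depend on $m$.

*Proof of Theorem 1.* Let $\kappa$ be the constant of $\mathcal A$, and put $\delta=\eta/(180+24\kappa)$. We prove by induction on $j$ that the theorem holds, for every $m$, with the cost factor
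$$\beta_j=1+\eta/2+4(1-\delta/2)^j.$$
A large constant $j$ then gives the result.

For $j=0$, use Step 2(a) with $k=w_U(F)$. The forest costs at most $2c(F)$. The spanning trees on the terminals cost at most $c(F)$ for tours and $2c(F)$ for trees. In both settings the total is at most $5c(F)$. This also covers the case $c(F)=0$.

For the inductive step, let $\rho=\delta c(F)/m>0$. Root each strand, at an end in the case of tours. Repeat the following step at most $m$ times, for as long as it is possible. Choose a deepest node $u$ that has a descendant $v$ in its current piece with $d(u,v)>\rho$, and remove the first edge of the path from $u$ to $v$.

The detached piece lies within distance $\rho$ of its root and is never cut again. The chosen paths are therefore edge-disjoint.

**Case 1: the step is performed $m$ times.** Let the paths be $Q_1,\dots,Q_m$, starting at $u_1,\dots,u_m$. Restore $F$ and put $K=\lceil2m/\delta\rceil$. Layer $F$ from $u_1$, layer every resulting system from $u_2$, and continue up to $u_m$.

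Every level in $[0,\rho)$ of $d(u_i,\cdot)$ is crossed by an edge of $Q_i$. If that edge is never deleted, then the level is not thin in the system that contains the edge in round $i$. Over all systems of that round, such levels have measure at most $c(F)/K\le\rho/2$. Hence the deleted edges of $Q_i$ cost at least $\rho/2$. In total, the deleted edges cost at least $\delta c(F)/2$.

The final states have bounded complexity and size, so the inductive hypothesis applies to them. Lemma 1 gives credit at least $w_U(F)/\alpha$ and cost at most
$$\bigl(\delta/2+(1-\delta/2)\beta_j\bigr)c(F)\le\beta_{j+1}c(F).$$

**Case 2: the step is performed fewer than $m$ times.** There are at most $2m$ pieces, each within distance $\rho$ of its root. With the ends of the removed edges, they have at most $3m$ terminals.

Link two pieces if their roots are at distance at most $2\rho$. For a connected component $C$ of this relation, let $V_C$ be the set of vertices within distance $\rho$ of its roots. Let $R_C$ be its requests and $\ell_C$ its cost. The sets $V_C$ are disjoint, and $\operatorname{diam}(V_C)\le2\rho|C|$. The state $(U,R)$ is composed from the states $(U\cap V_C,R_C)$ and the removed edges.

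The pieces of $C$ extend to one solution in $V_C$ of cost at most $\ell_C+6\rho|C|$. For trees, add a spanning tree on the roots. For tours, double that tree and close each piece.

Use Step 2(b) with $U'=V_C$ and the first sufficient budget. Since $(1+\theta)^2\le1+\eta/3$, it collects a $1/\alpha$ fraction of the credit of $C$ at cost at most
$$(1+\eta/3)(\ell_C+6\rho|C|)+2\kappa\rho|C|+4\rho|C|+2\rho|R_C|.$$
The last two terms pay for the attachment and for the spanning trees on the terminals. Summing over $C$ and adding the removed edges gives at most
$$(1+\eta/3)c(F)+(30+4\kappa)m\rho=(1+\eta/2)c(F).\qquad\square$$

## 6. Separating the Strands

Layering a single strand from one of its terminals deletes all of its cost except for a multiple of its excess. With several strands, no single source need work, and the strands compete for the same vertices. We show that, after a small loss of weight, competing strands run in parallel and so have a common source.

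**LEMMA 2.** *For every $m$ and $\epsilon>0$ there is a constant $M$ with the following property. Let $F$ and $\bar e$ be as in Theorem 2. Then $(V,R)$ has a composition into states $(U_\tau,R_\tau)$, served by systems $F_\tau$, such that:*

1. *there are at most $M$ strands and $M$ connecting edges, and each region has complexity $M$;*
2. *the systems and edges together cost at most $c(F)$;*
3. *$\sum_\tau w_{U_\tau}(F_\tau)\ge(1-\epsilon)w(F)$;*
4. *for each $\tau$ there is a vertex $s$ such that every strand $P$ of $F_\tau$ has two terminals $a,b$ with $c(P)\le|d(s,a)-d(s,b)|+M\bar e$.*

We first use the lemma and then prove it.

*Proof of Theorem 2.* Fix $\tau$, and suppose that $F_\tau$ has $k$ strands. Layer it from $s$ with $K=2k$. Let $N(t)$ count the edges crossing level $t$, and let $S(t)$ count the strands whose terminals are separated by that level. Then $S\le\min(N,k)$, and property 4 gives
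$$c(F_\tau)-kM\bar e\le\int S\le\int N\le c(F_\tau).$$
On levels that are not thin we have $S\le N-S$, so these levels contribute at most $kM\bar e$ to $\int S$. The deleted edges cost at least the integral of $S$ over the thin levels. The remaining edges therefore cost at most $2kM\bar e$.

Over all $\tau$, the remaining cost is at most $2M^2\bar e$. Apply Theorem 1 to the remaining systems with accuracy $\min(1,\eta/(2M^2))$. Properties 2 and 3 give the stated cost and credit. □

*Proof of Lemma 2.* Write $x_i=d(a_i,\cdot)$ and $W=w(F)$. The *spine* of $F_i$ is its path from $a_i$ to $b_i$. The *foot* of a node is the spine node from which it hangs, and a spine node is its own foot. Write $u\preceq v$ if the foot of $u$ does not come after the foot of $v$. In that case, let $F_i[u,v]$ be the spine between the two feet, together with everything that hangs from it.

A spine edge increases $x_i$ by at most its cost. The sum of these shortfalls, plus the cost off the spine, equals the excess. Also, every node is within distance $\bar e$ of its foot. Hence
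$$c(F_i[u,v])\le x_i(v)-x_i(u)+3\bar e\qquad\text{for }u\preceq v.\tag{1}$$

**Slabs.** Call the functions $x_i+x_j$ and $x_i-x_j$, for $i<j$, *coordinates*. There are fewer than $m^2$ of them. Put $N=\lceil m^2/\epsilon\rceil$. For each coordinate $g$, choose $N$ quantiles such that any interval of values containing none of them carries weight at most $W/N$ of $F$.

Given $\gamma$, each quantile $t$ defines two *gaps*, consisting of the values $y$ with $\gamma<|y-t|\le8\gamma$. Consider $\gamma=3\bar e\cdot8^k$ for $0\le k<\lceil2m^2N/\epsilon\rceil$. For a fixed quantile, different values of $k$ give disjoint gaps. By averaging, for some $k$ the vertices of $F$ with a coordinate in a gap weigh at most $\epsilon W/2$. Fix this $\gamma$, which is a bounded multiple of $\bar e$. *Discard* every vertex of $V$ with a coordinate in a gap. Discarded vertices may still be used, but they earn no credit.

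For each coordinate, the gaps divide the rest of the line into at most $2N+1$ intervals, called *slabs*. Distinct slabs are at least $7\gamma$ apart. A slab is *narrow* if it lies within $\gamma$ of a quantile, in which case its length is at most $2\gamma$. Every other slab is *light*: it contains no quantile, so it carries weight at most $W/N$.

**Crossings.** Fix $i<j$. Each vertex not yet discarded determines a pair $(P,Q)$ of slabs, for $x_i+x_j$ and $x_i-x_j$ respectively. By (1), $d(u,v)\le x_i(v)-x_i(u)+\gamma$ for $u\preceq v$ on $F_i$. Thus neither coordinate decreases by more than $\gamma$ from $u$ to $v$, so $P$ and $Q$ are both nondecreasing along $F_i$. In the same way, $P$ is nondecreasing and $Q$ is nonincreasing along $F_j$.

It follows that any two pairs occurring on both strands agree in $P$ or in $Q$. Consequently, all such pairs with two light slabs share one common slab. Discard the vertices in that slab. Doing this for all $i<j$ loses weight at most $m^2W/(2N)\le\epsilon W/2$. Call the remaining vertices *survivors*.

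**Cells.** A *$j$-cell* is the set of survivors that lie in a prescribed slab for each coordinate involving $x_j$. It is *occupied* if it contains a node of $F_j$.

Let $Z$ be an occupied $j$-cell, and let $u\preceq v$ be nodes of $F_i$ in $Z$. We claim that
$$c(F_i[u,v])\le|x_j(v)-x_j(u)|+3\gamma,\tag{2}$$
and that every survivor in $F_i[u,v]$ lies in $Z$.

For $j=i$, inequality (2) follows from (1). For $j\ne i$, the pair of slabs that $Z$ prescribes for $i$ and $j$ occurs on both strands. Since $u$ survives, one of these slabs is narrow. Then $x_i+x_j$ or $x_i-x_j$ changes by at most $2\gamma$ from $u$ to $v$, and (2) again follows from (1).

For the second part of the claim, name the two nodes so that $x_j(u)\le x_j(v)$. Let $z$ be a node of the tree $T$ that appears in (2). Then
$$d(u,z)+d(z,v)\le2c(T)-d(u,v)\le x_j(v)-x_j(u)+6\gamma.$$
Since $x_j$ is 1-Lipschitz, this implies
$$d(u,z)\le x_j(z)-x_j(u)+6\gamma\quad\text{and}\quad d(z,v)\le x_j(v)-x_j(z)+6\gamma.$$
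Every function $g=x_j\pm x_k$ therefore satisfies $g(u)-6\gamma\le g(z)\le g(v)+6\gamma$. So in every coordinate involving $x_j$, the node $z$ is within $6\gamma$ of the slab containing $u$ and $v$. If $z$ survives, it lies in that slab. This proves the claim.

**The composition.** Let the *type* of a survivor be the set of pairs $(j,Z)$ such that $Z$ is an occupied $j$-cell containing it. There are at most $m(2N+1)^{2m}$ pairs $(j,Z)$. By the claim, survivors with the same foot have the same type. Also by the claim, the survivors of $F_i$ in any one occupied cell are consecutive. The type therefore changes a bounded number of times along $F_i$.

For each maximal run of survivors of one type, from $u$ to $v$, keep the strand $F_i[u,v]$ with the two feet as its terminals. Replace the stretches of the spine before, between, and after these strands by single edges. Let $U_\tau$ be the set of survivors of type $\tau$, and let $F_\tau$ consist of the kept strands of that type.

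The regions $U_\tau$ are disjoint and are determined by at most $4m^2N$ tests, which gives property 1. Property 2 is the triangle inequality. Property 3 holds because every survivor of $F$ is credited.

For property 4, note that the type of a survivor on $F$ is nonempty. Choose any $(j,Z)\in\tau$ and let $s=a_j$. Passing from $u$ and $v$ to their feet adds at most $2\bar e$ to the error in (2). □

## 7. Amplifying a Density Guarantee

A density algorithm may return a solution that collects almost nothing. We rule this out by replacing each prize with a scaled copy of the whole instance, so that a small loss at every level compounds. We may assume that $\alpha$ and $\epsilon\in(0,1)$ are rational.

**LEMMA 3.** *Given an $\alpha$-approximation for the density problem, one can find a rooted solution of net worth at least $(1-\epsilon)^2N^*$, where $N^*=\max_O\,(p(O)-\alpha c(O))$ over rooted solutions $O$.*

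*Proof.* If $N^*=0$, return the root. Otherwise, by trying polynomially many values, we may assume that we know $\nu$ with $(1-\epsilon)N^*\le\nu\le N^*$.

Let $I_0$ be a single vertex with prize $\nu$. To build $I_j$, take a copy of $(V,d)$ with no prizes. At each $v\ne r$, attach a copy of $I_{j-1}$ by its root, with all costs and prizes multiplied by $p_v/\nu$.

Let $O$ attain $N^*$, and use $O$ in every copy that is reached. By induction, this solution of $I_j$ has
$$\text{prize}-\alpha\cdot\text{cost}\ \ge\ \sum_{v\in O}\frac{p_v}{\nu}\,\nu-\alpha c(O)\ \ge\ \nu.$$

Fix an integer $H>(\ln\alpha)/\epsilon$. The instance $I_H$ has $n^{O(H)}$ vertices. Attach a new root to its root by an edge of length $\nu/\alpha$ for trees, or $\nu/(2\alpha)$ for tours. The optimal density is now at most $1/\alpha$, so the algorithm returns a solution whose cost is at most its prize. Removing the new edge leaves a rooted solution $F$ of $I_H$ with net worth at least $\nu/\alpha$.

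The copies of $(V,d)$ meet only at cut vertices. After its edges are expanded into shortest paths, $F$ therefore induces a rooted solution in every copy that it reaches. Evaluate these solutions with the original costs and prizes, and suppose that each has net worth at most $t\nu$, where $t=1-\epsilon$.

We show by induction that the part of $F$ in a copy of $I_j$ then has net worth at most $t^j\nu$, before scaling. This is clear for $j=0$. If $F'$ is the solution induced at the top of a copy of $I_j$, the net worth is at most
$$t^{j-1}p(F')-c(F')\le t^{j-1}\bigl(p(F')-c(F')\bigr)\le t^j\nu.$$
But $t^H\nu<\nu/\alpha$, a contradiction. Some induced solution thus has net worth greater than $(1-\epsilon)\nu$. □

The error in Lemma 3 is proportional to the net worth, which may be much larger than $c(O)$. We remove the surplus prize with the primal-dual method of Goemans and Williamson [12]. The next lemma follows Archer et al. [2]; see also [1, Lemma 4.2]. We include the short proof.

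**LEMMA 4.** *Given $b\ge0$ with $b_r=0$, one can compute $s$ with $0\le s\le b$ such that $s(O)\le c(O)$ for every rooted solution $O$. Moreover, for any $X\ni r$, one can compute a set $Y\supseteq X$ and a forest $A$ connecting every vertex of $Y$ to $X$, with*
$$c(A)+2b(V\setminus Y)\le2s(V\setminus X).$$

*Proof.* Start with singleton components. A component is active if it avoids $r$ and its members have unspent budget $b$. Raise $y_S$ uniformly for all active components $S$, charging members that have budget left. Merge two components when an edge $uv$ between them satisfies $\sum_{S:\,|S\cap\{u,v\}|=1}y_S=d(u,v)$. Let $s_v$ be the total charge to $v$. A rooted solution crosses every set for which one of its vertices pays, so $s(O)\le c(O)$.

Given $X$, keep the merging edges, except those that joined two components that both met $X$. Drop the trees that avoid $X$. While some component that was once inactive avoids $X$ and has exactly one remaining edge leaving it, delete its vertices. Let $A$ be the remaining forest and $Y$ its vertex set.

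The set $V\setminus Y$ is a disjoint union of components that exhausted their budgets. Hence $b(V\setminus Y)\le\sum_{S\cap Y=\emptyset}y_S$.

At any time, $A$ induces a forest on the current components that meet $Y$. Each of its trees contains exactly one component that meets $X$. Its number of edges thus equals the number of components that meet $Y$ and avoid $X$. The inactive ones among these have degree at least 2. The degrees of all active components therefore sum to at most twice the number of active ones that meet $Y$ and avoid $X$. Integrating over time gives
$$c(A)\le2\sum_{S\cap X=\emptyset,\ S\cap Y\ne\emptyset}y_S.$$
Finally, the sets that avoid $X$ are paid for by $V\setminus X$. Adding the two bounds proves the lemma. □

*Proof of Theorem 4.* Apply Lemma 4 with $b=p/4$, and put $p'=4s\le p$. Apply Lemma 3 to $p'$, and let $F$ be the result. For every rooted $O$ we have $p'(O)\le4c(O)$, and so
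$$p'(F)-c(F)\ge p'(O)-\alpha c(O)-2\epsilon p'(O)\ge p'(O)-(\alpha+8\epsilon)c(O).$$
Let $X$ be the vertex set of $F$. Add the forest $A$ from Lemma 4, doubled in the case of tours, to obtain $F^+$. Since $2c(A)+p(V\setminus Y)\le p'(V\setminus X)$,
$$p(F^+)-c(F^+)\ge(p-p')(V)+p'(F)-c(F)\ge p(O)-(\alpha+8\epsilon)c(O).$$
Rescaling $\epsilon$ completes the proof. □

## 8. Setting the Multiplier

Definition 2 allows a bounded number of arbitrary extra edges. This lets us take a proportional part of any solution.

**LEMMA 5.** *Let $F$ be a solution of cost at most $C$, let $0<L\le C$, and let $\theta>0$. For any weights $w$, one can find a solution of weight at least $(L/C)w(F)$ and cost at most $(1+2\theta)L+(1/\theta+3)\operatorname{diam}(V)$.*

*Proof.* View $F$ as a rooted strand in which every node has at most two children, and assign each weight to one node. The *load* of a subtree is its cost plus that of its parent edge. Repeatedly detach a deepest subtree of load at least $\theta L$. Every resulting part has load at most $2\theta L+\operatorname{diam}(V)$, and at most one has load below $\theta L$.

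Sort the parts by decreasing weight per unit of load. Take the shortest prefix of load at least $L$, or all parts if there is none. It has the required weight and at most $1/\theta+2$ parts. Join these with one edge per part. □

*Proof of Theorem 5.* If $B<1$, a heaviest set of vertices at mutual distance zero is optimal. Otherwise, guess the optimal weight $W$ and a vertex $r$ of an optimal solution. We may assume that $w_r<W$.

With prizes $\lambda w$, the LMP algorithm returns a solution $F$ with
$$c(F)\le\alpha B+\lambda\,(w(F)-W).$$
For $\lambda=0$ we use the root alone. For $\lambda>\alpha B$, integrality forces $w(F)\ge W$. By bisection, we find multipliers at distance at most $\theta B/w(V)$ whose solutions $F_1,F_2$ have weights $k_1<W\le k_2$. Let their costs be $c_1,c_2$.

Choose $a\ge0$ and $b>0$ with $a+b=1$ and $ak_1+bk_2=W$. Then $ac_1+bc_2\le\alpha(1+\theta)B$. Normalize so that $(1+\theta)B=1$ and $W=1$. Treating $c_2$ as an upper bound, increase it until $ac_1+bc_2=\alpha$.

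Let $\mu$ be the largest weight among the candidates below. Each of them costs at most $1+2\theta$ plus a bounded multiple of the diameter.

If $c_2\le1$, then $F_2$ gives $\mu\ge1$. Assume that $c_2>1$. Lemma 5 with $L=1$ gives $\mu\ge k_2/c_2$. If $c_1\ge1$, it also gives $\mu\ge k_1/c_1$, and then $\mu\ge1/\alpha$.

It remains to treat $c_1<1$. Put $u=1-c_1$ and $t=u/c_2$. Apply Lemma 5 to $F_2$ with $L=u$ and with the weights on $F_1$ set to zero. Joining the result to $F_1$ gives
$$\mu\ge(1-t)k_1+tk_2.$$
If $t\ge b$, then $\mu\ge1$. Otherwise,
$$1=\frac{a}{1-t}\bigl((1-t)k_1+tk_2\bigr)+\frac{b-t}{1-t}\,k_2\le\mu\,\frac{a+(b-t)c_2}{1-t}=\mu\,\frac{\alpha-bu}{1-t}.$$
Write $z=uc_1\le1/4$. Since $a=(c_2-\alpha)/(c_2-c_1)\ge0$,
$$\frac{\alpha-bu}{1-t}-\alpha=\frac{az}{c_2-u}=\frac{z\,(c_2-\alpha)}{c_2(c_2-1)+z}\le\frac{c_2-\alpha}{4(c_2-\frac12)^2}\le\frac1{16\alpha-8}.$$
The last step uses $(c_2-\frac12)^2\ge4(c_2-\alpha)(\alpha-\frac12)$. As $\theta$ was arbitrary, the theorem follows. □

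## 9. Extensions

**Trees.** Theorem 3 and the unrooted algorithm of Paul et al. [19, 20] give $2+\epsilon$ for the rooted tree problem. This recovers their withdrawn guarantee up to $\epsilon$.

A better ratio follows from Gholami et al. [11, Theorem 2]. For every fixed rational $0<\xi<3/2-\sqrt2$, they compute a rooted tree $H$ with $c(H)\le2\bigl(p(H)-p(O)+(1-\xi)c(O)\bigr)$ for all rooted trees $O$. Applied to halved prizes, this is an LMP $2(1-\xi)$-approximation. At $\alpha=2\sqrt2-1$, the ratio in Theorem 5 is less than 1.8755.

**THEOREM 7.** *The rooted and unrooted budgeted prize-collecting minimum spanning tree problems have a 1.876-approximation.*

**Lower Bounds.** An LMP algorithm approximates the penalty objective within the same ratio. With large penalties, it approximates metric TSP or Steiner tree. By Theorem 6, every guarantee for an unrooted budgeted problem or a density problem thus transfers to these problems, up to $\epsilon$. The hardness results of [16] and [9] imply that, unless P = NP, $\alpha_B\ge\alpha_L\ge123/122$ for tours and $\alpha_B\ge\alpha_L\ge96/95$ for trees.

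**Unit Weights.** It is enough to start from an algorithm that counts vertices. Replace each vertex $v$ by $1+\lceil\alpha n/\epsilon\rceil w_v$ copies at distance zero. An $\alpha$-approximation for the number of vertices then collects weight at least $(1-\epsilon)W/\alpha$.

**Restricted Metrics.** Algorithm 1 calls $\mathcal A$ only on subsets of the input, with some weights set to zero. Theorem 3 therefore holds for the weighted problems within any class of metrics that is closed under taking subsets.

## 10. Conclusion and Future Work

For undirected budgeted tours and trees, a fixed number of prescribed vertices does not change the approximation threshold. That threshold is at least the LMP threshold $\alpha_L$ and exceeds it by at most $1/(16\alpha_L-8)$. The LMP threshold is in turn that of the density problem.

The existence of a $3/2$-approximation for the budgeted tour problem remains open. By Theorem 3, it is enough to consider unrooted instances and to allow an error of a constant times the diameter, if one accepts $3/2+\epsilon$. We also do not know whether $\alpha_B=\alpha_L$. Finally, the exponents in our running times grow very quickly with $1/\epsilon$, and a practical reduction would need different methods.

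## References

[1] Alimi, M. 2026. Prize-collecting TSP below 3/2. arXiv:2612.37730.

[2] Archer, A., M. Bateni, M. Hajiaghayi, H. Karloff. 2011. Improved approximation algorithms for prize-collecting Steiner tree and TSP. *SIAM Journal on Computing* **40**(2) 309–332.

[3] Badanidiyuru, A., S. Dobzinski, S. Oren. 2012. Optimization with demand oracles. *Proceedings of EC*.

[4] Bansal, N., A. Blum, S. Chawla, A. Meyerson. 2004. Approximation algorithms for deadline-TSP and vehicle routing with time-windows. *Proceedings of STOC*.

[5] Bentert, M., A. Nichterlein, M. Renken, P. Zschoche. 2021. Using a geometric lens to find $k$ disjoint shortest paths. *Proceedings of ICALP*.

[6] Blum, A., S. Chawla, D. R. Karger, T. Lane, A. Meyerson, M. Minkoff. 2007. Approximation algorithms for orienteering and discounted-reward TSP. *SIAM Journal on Computing* **37**(2) 653–670.

[7] Chekuri, C., N. Korula, M. Pál. 2012. Improved algorithms for orienteering and related problems. *ACM Transactions on Algorithms* **8**(3) 23:1–23:27.

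[8] Chen, K., S. Har-Peled. 2006. The orienteering problem in the plane revisited. *Proceedings of SoCG*, 247–254.

[9] Chlebík, M., J. Chlebíková. 2008. The Steiner tree problem on graphs: Inapproximability results. *Theoretical Computer Science* **406**(3) 207–214.

[10] Garg, N. 2005. Saving an epsilon: a 2-approximation for the $k$-MST problem in graphs. *Proceedings of STOC*, 396–402.

[11] Gholami, I., M. Hajiaghayi, P. Jabbarzade, M. Mahdavi, C. Yun. 2026. A 1.94281-approximation for $k$-MST. arXiv:2612.22839.

[12] Goemans, M. X., D. P. Williamson. 1995. A general approximation technique for constrained forest problems. *SIAM Journal on Computing* **24**(2) 296–317.

[13] Halperin, E., R. Krauthgamer. 2003. Polylogarithmic inapproximability. *Proceedings of STOC*.

[14] Johnson, D. S., M. Minkoff, S. Phillips. 2000. The prize collecting Steiner tree problem: theory and practice. *Proceedings of SODA*, 760–769.

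[15] Karger, D., R. Motwani, G. D. S. Ramkumar. 1997. On approximating the longest path in a graph. *Algorithmica* **18**(1) 82–98.

[16] Karpinski, M., M. Lampis, R. Schmied. 2015. New inapproximability bounds for TSP. *Journal of Computer and System Sciences* **81**(8) 1665–1677.

[17] Li, H. 2026. Reducing prize-collecting stroll and related routing problems to prize-collecting TSP. arXiv:2606.18157.

[18] Lochet, W. 2021. A polynomial time algorithm for the $k$-disjoint shortest paths problem. *Proceedings of SODA*.

[19] Paul, A., D. Freund, A. Ferber, D. B. Shmoys, D. P. Williamson. 2020. Budgeted prize-collecting traveling salesman and minimum spanning tree problems. *Mathematics of Operations Research* **45**(2) 576–590.

[20] Paul, A., D. Freund, A. Ferber, D. B. Shmoys, D. P. Williamson. 2023. Erratum to "Budgeted prize-collecting traveling salesman and minimum spanning tree problems". *Mathematics of Operations Research*, 2304–2307. doi:10.1287/moor.2022.1340.

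[21] Traub, V., J. Vygen, R. Zenklusen. 2022. Reducing path TSP to TSP. *SIAM Journal on Computing* **51**(3).
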